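# A Square-Root Law for Dual Volume Sampling on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the incidence matrix of a graph with $n$ vertices and $m$ edges, dual volume sampling selects $k$ edges with probability proportional to the number of spanning trees they contain. The known matrix guarantee bounds the expected average stretch of the sample by $1+\beta$, where $\beta=\frac{n(m-k)}{m(k-n+2)}$. We ask whether the sampler does better on graphs than this guarantee suggests. We prove that on every unweighted graph the expected average stretch is $1+O(\sqrt\beta\log^{5/2}n)$. For $k=n-1$ we show that a uniform spanning tree of any graph has expected average stretch $O(\sqrt n)$. The complete graph matches the second bound up to a constant and the first up to the logarithmic factor. Both results come from a tail inequality for loop-erased random walk that needs no assumption on the graph. The same inequality bounds the expected tree distance between any two vertices by a constant times the cube root of $n$ times their commute time, and this is sharp too.

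## 1 Introduction

Many tasks call for a few columns of a wide matrix $A$ from which all other columns can be reconstructed stably. *Dual volume sampling* (DVS) selects a set $S$ of $k$ columns with probability
$$P(S;A)\propto\det(A_SA_S^\top).$$
It was introduced by Avron and Boutsidis [3], and Li, Jegelka and Sra [13] gave polynomial time samplers for every $k$. Both papers list low-stretch spanning trees among their motivations.

In that application, $A$ is the signed incidence matrix, with one row deleted, of a connected graph $G=(V,E)$ with $n$ vertices and $m$ edges. Then $\det(A_SA_S^\top)$ is the number of spanning trees contained in $S$, and DVS with $k=n-1$ returns a uniform spanning tree. The quality of a sample is measured by its *total stretch*
$$\operatorname{St}(S)=\|A_S^\dagger A\|_F^2=\sum_{xy\in E}R_S(x,y),$$
where $R_S$ is effective resistance in the subgraph $(V,S)$. The guarantee of [3] reads
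$$\mathbb E\operatorname{St}(S)\le n-1+\frac{(n-1)(m-k)}{k-n+2}.\tag{1.1}$$

For matrices in general position, (1.1) is an equality. But incidence matrices are far from general position, and for $k=n-1$ the bound (1.1) holds for *every* spanning tree, however badly chosen. So it leaves open whether the sampler achieves anything in this application. We therefore ask: *how large can the stretch of a dual volume sample be on a graph?*

**Contributions.** The answer, on average over the edges, is essentially the square root of the matrix guarantee.

- A uniform spanning tree of any unweighted multigraph has expected total stretch $O(m\sqrt n)$ (Theorem 4).
- For every $k$, the second term of (1.1) can be replaced by $O\big(\sqrt{mn(m-k)/(k-n+2)}\,\log^{5/2}n\big)$ (Theorem 6).
- Any two vertices $x,y$ are at expected distance $O\big((nmR_G(x,y))^{1/3}\big)$ in the uniform spanning tree (Theorem 5).

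Section 4 shows that the first and third bounds are optimal, and that the second is optimal up to its logarithmic factor. It also shows that the stretch bounds fail if arbitrary edge weights are allowed.

### 1.1 Connections and implications.

**Subset selection and low-stretch trees.** Kozyrev and Osinsky [9] report that the bound behind (1.1) is still the best known for general matrices. On graphs, trees designed for the purpose have polylogarithmic, and even logarithmic, average stretch [1, 7]. Our results do not compete with those constructions. They determine what the sampler itself achieves, with no clustering and no reweighting of edges.

**Geometry of uniform spanning trees.** Typical distances in a random tree on the complete graph have order $\sqrt n$ [15]. Upper bounds of this order, in some cases with an extra logarithm, are known under spectral gap and degree conditions [5], for graphs with high-dimensional random walk behavior [16, 17], and for dense graphs [2]. Cai [4] recently proved a lower bound of $\sqrt n-1$ on the mean distance in transitive graphs. Distances between arbitrary vertices can be linear, as the path shows. Theorem 4 says that the endpoints of a typical *edge* always obey the upper bound $\sqrt n$. We know of no earlier bound of order $o(n)$ that holds for all graphs.

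**Loop-erased random walk.** Lawler [11, 12] proved the Flory bound for loop-erased walk in $\mathbb Z^2$ and $\mathbb Z^3$. His method controls the third moment of an escape probability and applies Hölder's inequality. That idea is the origin of the exponent $1/3$ here. Theorem 2 is a pathwise form of it, valid on any network and with a superexponential tail. Two other devices are borrowed from work on high-dimensional spanning trees [8, 16, 17]: tracking the capacity of the path, and comparing with a graph that has an extra absorbing vertex.

**Notation.** Throughout, $G$ is a connected loopless multigraph with $n\ge2$, and it is unweighted unless we say otherwise. We write $T$ for its uniform spanning tree and $d_T$ for the number of edges on a tree path, so that $\operatorname{St}(T)=\sum_{xy\in E}d_T(x,y)$. The commute time between $x$ and $y$ is $2mR_G(x,y)$. Logarithms are natural. The letter $C$ and all implied constants are absolute.

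## 2 Stretch of a Uniform Spanning Tree

We compare $T$ with a random forest contained in it. The forest has a parameter $\tau$. For small $\tau$ its paths are short, and for large $\tau$ it separates the endpoints of few edges. We quantify both effects and then balance them.

### 2.1 Rooted forests

Consider a finite network on a vertex set $W$, not necessarily connected, with positive edge conductances $w_e$. Let $w_{xy}$ be the total conductance between $x$ and $y$. Fix $\tau\ge1$ and vertex masses
$$\mu(x)\ge\max\Big\{1,\sum_yw_{xy}\Big\},\qquad\text{and set}\qquad\kappa_x=\mu(x)/\tau.$$
The *rooted forest* $F$ is a random spanning forest with one root in each tree, drawn with probability proportional to
$$\prod_{e\in F}w_e\prod_{z\text{ a root}}\kappa_z.\tag{2.1}$$
Equivalently, join each $x$ to a new vertex $\partial$ with conductance $\kappa_x$, draw a weighted spanning tree, and delete $\partial$.

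Let $F_x$ be the tree containing $x$. Let $\gamma_x$ be the path from $x$ to its root, and $|\gamma_x|$ its number of vertices.

Let $\mathcal L$ be the Laplacian of the network plus $\operatorname{diag}(\kappa)$. For $D\subseteq W$, let $g_D$ be the inverse of the principal submatrix of $\mathcal L$ on $W\setminus D$, extended by zero. Then $u_D=g_D\kappa$ gives the probability that the random walk reaches $\partial$ before $D$. Define the *basin* of $D$ by
$$b(D)=\sum_y\mu(y)\big(1-u_D(y)\big).$$
It increases with $D$ and satisfies $0=b(\emptyset)\le b(D)\le\mu(W)$.

By Wilson's algorithm [18], $\gamma_x$ is the loop erasure of a walk from $x$ stopped at $\partial$. We use two standard consequences.

**(F1)** Given that $\gamma_x$ begins with $\eta=(x_1,\dots,x_i)$, the vertex $x_i$ is the root with probability
$$p(\eta)=\frac{\kappa_{x_i}}{h(\eta)},\qquad\text{where}\quad h(\eta)=\kappa_{x_i}+\sum_yw_{x_iy}u_\eta(y).$$
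This is the Laplacian walk description of loop-erased walk [10].

**(F2)** Given $\gamma_x$, a vertex $y$ lies in $F_x$ with probability $1-u_{\gamma_x}(y)$. In particular, $b(\gamma_x)=\mathbb E[\mu(F_x)\mid\gamma_x]$.

Whenever the network is $G$ itself, we take
$$w_e=\frac n{2m},\qquad\mu(x)=1+\sum_yw_{xy},\qquad\text{so that}\quad\mu(V)=2n.\tag{2.2}$$

**Lemma 1 (Domination).** *For every $\tau\ge1$, the rooted forest of $G$ can be coupled with $T$ so that $F\subseteq T$.*

*Proof.* We use the following theorem of Lyons [14, Theorem 6.2]. If $H_1\subseteq H_2$ are subspaces of $\mathbb R^E$, then the determinantal measure of the projection onto $H_1$ is stochastically dominated by that of the projection onto $H_2$.

Given its root set $Z$, the forest $F$ is uniform among the spanning forests with exactly one vertex of $Z$ in each tree. This is the determinantal measure for the span of the rows of the incidence matrix indexed by $V\setminus Z$. The law of $T$ is the determinantal measure for the span of all rows. Strassen's theorem gives a coupling for each $Z$, and we average over $Z$. ∎

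### 2.2 Path lengths

The next theorem drives all our upper bounds. At each step, the path $\gamma_x$ either has a good chance of stopping or enlarges its basin substantially.

**Theorem 2 (Path lengths).** *In any network as above, for every vertex $x$, integer $L\ge1$ and real $v>0$,*
$$\Pr\big(|\gamma_x|>L,\ b(\gamma_x)\le v\big)\le\exp\Big(-\sqrt{L^3/(2\tau v)}\Big).$$

*Proof.* Let $\eta=(x_1,\dots,x_i)$ be an initial segment of $\gamma_x$. Put $D=\{x_1,\dots,x_{i-1}\}$ and $h=h(\eta)$.

The function $\phi=u_D-u_\eta$ vanishes on $D$, and $\mathcal L\phi$ vanishes outside $\eta$. At the tip,
$$(\mathcal L\phi)(x_i)=\kappa_{x_i}+\sum_yw_{x_iy}u_\eta(y)=h.$$
Hence $\phi=h\,g_D(\cdot,x_i)$. Since $g_D$ is symmetric and $u_D(x_i)=\phi(x_i)$,
$$b(\eta)-b(D)=\tau\sum_y\kappa_y\phi(y)=\tau h\,u_D(x_i)=\tau h^2g_D(x_i,x_i).$$
Positive definiteness gives $g_D(x_i,x_i)\ge1/\mathcal L_{x_ix_i}\ge1/(2\mu(x_i))$. Write $p_i=p(\eta)$, so that $h=\mu(x_i)/(\tau p_i)$. We obtain
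$$b(\eta)-b(D)\ge\frac{\mu(x_i)}{2\tau p_i^2}\ge\frac1{2\tau p_i^2}.$$

On the event in the theorem, summing these increments gives $\sum_{i\le L}p_i^{-2}\le2\tau v$. By Hölder's inequality,
$$L\le\Big(\sum_{i\le L}p_i\Big)^{2/3}\Big(\sum_{i\le L}p_i^{-2}\Big)^{1/3},\qquad\text{so}\qquad\sum_{i\le L}p_i\ge\sqrt{L^3/(2\tau v)}.$$

Finally, let $M_i=\mathbf 1\{|\gamma_x|>i\}\exp(p_1+\dots+p_i)$, with $M_0=1$. By (F1) and the inequality $(1-p)\exp(p)\le1$, we have $\mathbb EM_i\le\mathbb EM_{i-1}$. Thus $\mathbb EM_L\le1$, and Markov's inequality completes the proof. ∎

In $G$ every basin is at most $2n$. Therefore
$$\Pr(|\gamma_x|>L)\le\exp\Big(-\sqrt{L^3/(4\tau n)}\Big),\qquad\mathbb E|\gamma_x|\le3(\tau n)^{1/3},\tag{2.3}$$
where the second bound follows by summing the first over $L\ge0$.

Path lengths also control how many edges run between different trees.

**Lemma 3 (Separation).** *For $L\in\{1,2,\dots,\infty\}$,*
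$$\sum_{x,y}w_{xy}\Pr\big(y\notin F_x,\ |\gamma_x|\le L\big)\le\sum_z\kappa_z\,\mathbb E\min\{L,|\gamma_z|\}.$$

*Proof.* Take a rooted forest $F$ and an edge $e$, oriented from $x$ to $y$, with $y\notin F_x$ and $i:=|\gamma_x|\le L$. Let $z$ be the root of $F_x$. Form $F'$ by adding $e$ and removing $z$ from the set of roots. By (2.1),
$$w_e\Pr(F)=\kappa_z\Pr(F').$$
In $F'$, the path from $z$ to its root has the oriented edge $e$ as its $i$-th edge. So $(F',z,i)$ determines $(F,e)$, and $i$ is at most both $L$ and the number of vertices on that path. Summing over $(F,e)$ proves the claim. ∎

### 2.3 Stretch and distances

**Theorem 4 (Stretch).** *Every connected multigraph satisfies*
$$\mathbb E\operatorname{St}(T)\le Cm\sqrt n.$$
*Moreover, if $xy$ is a uniformly random edge independent of $T$, then for all $\lambda\ge2$,*
$$\Pr\big(d_T(x,y)\ge\lambda\sqrt n\big)\le C\lambda^{-2}\log^{4/3}\lambda.$$

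*Proof.* Couple $F\subseteq T$ by Lemma 1. If $y\in F_x$ and both $\gamma_x$ and $\gamma_y$ have at most $L$ vertices, then $d_T(x,y)<2L$.

Fix a scale $\ell\ge n^{1/3}$ and an integer $L=\lambda\ell$ with $\lambda\ge2$. Choose
$$\tau=\frac{\lambda^3\ell^3}{16\,n\log^2\lambda}.$$
This is at least $1$, because $\lambda^3\ge16\log^2\lambda$ for $\lambda\ge2$. By (2.3), any two vertices satisfy
$$\Pr\big(d_T(x,y)\ge2\lambda\ell\big)\le\Pr(y\notin F_x)+2\lambda^{-2}.\tag{2.4}$$

Now let $xy$ be a uniformly random edge and take $\ell=\sqrt n$. Lemma 3 with $L=\infty$, together with (2.2) and (2.3), gives
$$\Pr(y\notin F_x)\le\frac1n\cdot\frac{2n}\tau\cdot3(\tau n)^{1/3}=6\Big(\frac n{\tau^2}\Big)^{1/3}=\frac{6\,(16\log^2\lambda)^{2/3}}{\lambda^2}.$$
Substituting in (2.4), and adjusting $C$ to allow for rounding, proves the tail bound. The tail is integrable in $\lambda$, so $\mathbb E\,d_T(x,y)\le C\sqrt n$. ∎

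A different estimate of the separation probability handles a prescribed pair of vertices.

**Theorem 5 (Distances).** *For any two distinct vertices $x,y$ of a connected multigraph,*
$$\mathbb E\,d_T(x,y)\le C\big(nmR_G(x,y)\big)^{1/3}.$$

*Proof.* Write $R=R_G(x,y)$. We have $mR\ge1$, so (2.4) applies with $\ell=(nmR)^{1/3}$.

Let $g=g_{\{x\}}$. The maximum principle gives $g(y,z)\le g(y,y)$ for all $z$. Also $g(y,y)$ is the effective resistance from $y$ to $\{x,\partial\}$ under the conductances (2.2), which is at most $(2m/n)R$. By (F2),
$$\Pr(y\notin F_x)\le u_{\{x\}}(y)=\sum_zg(y,z)\kappa_z\le\frac{2mR}n\cdot\frac{2n}\tau=\frac{64\log^2\lambda}{\lambda^3}.$$
The right side of (2.4) is again integrable in $\lambda$. ∎

## 3 Stretch for Every Sample Size

We now allow any $k\ge n-1$ and write $j=k-n+2$. The matrix bound (1.1) improves like $1/j$. The graph bound starts much lower and improves like $1/\sqrt j$.

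**Theorem 6.** *Let $S$ be a dual volume sample of $k$ edges from a connected multigraph, where $n-1\le k\le m$. Then*
$$\mathbb E\operatorname{St}(S)\le n-1+C\sqrt{\frac{mn(m-k)}{k-n+2}}\;\log^{5/2}n.$$

The proof turns the stretch into the size of a union of random cycles. It then shows that long cycles overlap heavily.

### 3.1 Covered edges

Assume $k<m$, since $\operatorname{St}(E)=n-1$. Given $T$, choose a uniformly random set of $j$ edges outside $T$. Let $U$ be the set of edges of $T$ that lie on the fundamental cycle of at least one chosen edge.

**Lemma 7 (Covered edges).** $\displaystyle\mathbb E\operatorname{St}(S)=n-1+\frac{m-k}j\,\mathbb E|U|.$

*Proof.* Let $t(S)$ be the number of spanning trees in $S$. Counting pairs $T\subseteq S$ gives
$$Z_k:=\sum_{|S|=k}t(S)=t(E)\binom{m-n+1}{k-n+1},\qquad\frac{Z_{k+1}}{Z_k}=\frac{m-k}j.$$
The same count shows that a dual volume sample is a uniform spanning tree together with uniformly random further edges, as in [6].

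Let $S$ be connected. The edges of $S$ contribute $\|A_S^\dagger A_S\|_F^2=n-1$ to its stretch. For $e=xy\notin S$, the matrix determinant lemma gives
$$t(S)R_S(x,y)=t(S\cup\{e\})-t(S).$$
The right side is the number of spanning trees of $S\cup\{e\}$ that contain $e$.

Summing over connected $S$ and $e\notin S$ therefore counts triples $(S',T,e)$ such that $|S'|=k+1$, $e\in T\subseteq S'$, and $S'\setminus\{e\}$ is connected. The last condition says that $e$ lies on the fundamental cycle of one of the $j$ edges of $S'\setminus T$. So there are $Z_{k+1}\mathbb E|U|$ triples. Divide by $Z_k$. ∎

The trivial bound $|U|\le n-1$ recovers (1.1).

### 3.2 Nets

For an integer $L\ge1$ and a set $N\subseteq V$, call an edge $xy$ of $G$ *$(L,N)$-exposed* if
$$d_T(x,y)>4L\qquad\text{and}\qquad\max\{d_T(x,N),\,d_T(y,N)\}>4L.$$
The distance to the empty set is infinite. Thus an edge that is not exposed either has a short cycle or has both endpoints close to $N$.

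**Proposition 8 (Nets).** *Let $a=13\log n$. For every integer $1\le L\le n$ and every $0<\tau\le n^4$, there is a random set $N\subseteq V$, defined jointly with $T$, such that*
$$\mathbb E|N|\le\frac{17a^3\tau n}{L^3},\qquad\mathbb E\,\#\{(L,N)\text{-exposed edges}\}\le\frac{8mL}\tau.$$

The proof uses Theorem 2 locally: a long path in $F$ must carry a large mass, so a few points suffice to cover all deep trees. The edges leaving shallow trees are counted by Lemma 3. The details are in Appendix A.

*Proof of Theorem 6.* Each edge outside $T$ is chosen with probability $\rho=j/(m-n+1)$. Put $B=\sqrt{a^3\rho mn}$. We will show that
$$\mathbb E|U|\le CB\log n.\tag{3.1}$$
Since $m-k\le m-n+1$, Lemma 7 then gives the theorem.

Note that $\rho m\ge j$. If $j>n$, then $|U|<n\le B$ and (3.1) holds. So assume $j\le n$. Then $j\le B$ and $\rho m\le jn\le n^2$.

For $0\le i\le I=\lfloor\log_2n\rfloor$, apply Proposition 8 with
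$$L_i=2^i,\qquad\tau_i=\rho mL_i^2/B\le n^4.$$
Take the resulting sets $N_i$ and the $j$ chosen edges to be conditionally independent given $T$, and put $N_{I+1}=\emptyset$. Let $X_i$ be the set of $(L_i,N_i)$-exposed edges. Then
$$L_i\,\mathbb E|N_i|\le17B,\qquad\rho L_i\,\mathbb E|X_i|\le8B.\tag{3.2}$$

*A backbone.* Join two points of $N_i\cup N_{i+1}$ in an auxiliary graph if their tree distance is at most $16L_i$. Let $K_i$ be the union of the tree paths between joined points. The paths corresponding to a spanning forest of the auxiliary graph already cover $K_i$. Hence
$$|K_i|\le16L_i\big(|N_i|+|N_{i+1}|\big).$$
By (3.2), the union $K=\bigcup_iK_i$ has expected size $O(B\log n)$.

*Edges off the backbone.* We claim that for every edge $e=xy$, the number of edges of the tree path from $x$ to $y$ that lie outside $K$ is at most
$$8+16\sum_iL_i\mathbf 1\{e\in X_i\}.\tag{3.3}$$
This is clear if $d_T(x,y)\le4$. Otherwise choose $t\ge0$ with $4L_t<d_T(x,y)\le8L_t$. Let $r\le t$ be the largest index with $e\in X_r$. If there is none, put $r=-1$ and $L_{-1}=1/2$.

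If $r=t$, the whole path has at most $8L_r$ edges, and the claim holds.

If $r<t$, then for each $r<i\le t$ there are $x_i,y_i\in N_i$ within distance $4L_i$ of $x$ and $y$ respectively. The tree path from $x$ to $y$ is contained in the union of the tree paths joining consecutive terms of
$$x,\ x_{r+1},\ \dots,\ x_t,\ y_t,\ \dots,\ y_{r+1},\ y.$$
The distances $d_T(x_i,x_{i+1})$ and $d_T(y_i,y_{i+1})$ are at most $12L_i$, and $d_T(x_t,y_t)\le16L_t$. So all these paths lie in $K$, except possibly the first and the last. Those two have at most $8L_{r+1}=16L_r$ edges in total. This proves the claim.

Summing (3.3) over the chosen edges and using (3.2), we get
$$\mathbb E|U|\le\mathbb E|K|+8j+16\sum_i\rho L_i\,\mathbb E|X_i|=O(B\log n).$$
This is (3.1). ∎

### 3.3 Further implications and connections

**The swap chain.** The Markov chain of [13] proposes to exchange a uniformly random selected column with a uniformly random unselected one. On a graph with $k=n-1$, exactly $\operatorname{St}(T)-(n-1)$ of the $(n-1)(m-n+1)$ possible proposals lead to a spanning tree. By Theorem 4, the stationary acceptance rate is $O(n^{-1/2})$ on every graph with $m\ge2n$.

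**General conductances.** The constant in Theorem 4 does not depend on edge multiplicities. Replace rational conductances by parallel edges and pass to the limit. It follows that the weighted random spanning tree of any connected network satisfies
$$\sum_{e=xy}w_e\,\mathbb E\,d_T(x,y)\le C\sqrt n\sum_ew_e,$$
where $d_T$ still counts edges.

## 4 Tightness

Three families of examples show the limits of the results above. For a weighted graph we use the convention of [3, 13]: column $e$ of $A$ is scaled by $\sqrt{w_e}$, so that $\operatorname{St}(T)=\sum_{e=xy}w_eR_T(x,y)$.

**Proposition 9 (Lower bounds).**

*(i) On the complete graph with $n\ge8$ vertices, for every $n-1\le k\le2n-2$,*
$$\mathbb E\operatorname{St}(S)=\Omega\big(m\sqrt{n/(k-n+2)}\big).$$

*(ii) For all integers $q\ge4$ and $r\ge1$, there is a multigraph with two vertices $x,y$ such that*
$$n=\Theta(rq^2),\qquad mR_G(x,y)=\Theta(r^2q),\qquad\mathbb E\,d_T(x,y)=\Omega(rq).$$

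*(iii) For all $m\ge n\ge2$, there is a weighted multigraph on which DVS with $k=n-1$ has stretch at least $(n-1)(m-n+1)$ with probability at least $1/2$.*

Part (i) matches Theorem 4 up to a constant, and Theorem 6 up to its logarithmic factor. Part (ii) matches Theorem 5 for commute times of every order from $\sqrt n$ to $n^2$. Part (iii) shows that on weighted graphs (1.1) cannot be improved by more than a constant factor at $k=n-1$. The proofs are in Appendix B.

## 5 Conclusion

On unweighted graphs, dual volume sampling achieves essentially the square root of its general guarantee on average stretch. For spanning trees the worst-case order is exactly $\sqrt n$. The reason is a tradeoff that holds in every network: a loop-erased path can be long only if it attracts a large mass. We have not determined whether the factor $\log^{5/2}n$ in Theorem 6 can be removed for all $k$.

## A Construction of Nets

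Let $F$ be the rooted forest of $G$, with the normalization (2.2) and parameter $\tau\ge1$. Fix an integer $L\ge1$, and put
$$a=13\log n,\qquad v=\frac{L^3}{4a^3\tau}.$$
We first pass from the basin, which is a conditional expectation, to the actual mass of a tree.

**Lemma 10.** *For every vertex $x$,*
$$\Pr\big(|\gamma_x|>L,\ \mu(F_x)\le v\big)\le9n\exp(-a).$$

*Proof.* The event is empty if $v<1$, so assume $v\ge1$. Independently of $F$, mark each vertex $y$ independently with probability $1-\exp(-\mu(y)/v)$. Let $W$ be the union of the vertex sets of the trees that contain no mark. Then
$$\Pr(x\in W\mid F)=\exp(-\mu(F_x)/v).$$
Consequently,
$$\Pr\big(|\gamma_x|>L,\ \mu(F_x)\le v\big)\le3\Pr\big(x\in W,\ |\gamma_x|>L\big),\tag{A.1}$$
$$\Pr\big(x\in W,\ \mu(F_x)>av\big)\le\exp(-a).\tag{A.2}$$

Condition on the marks and on $W$. The weight (2.1) factors over $W$ and $V\setminus W$, and the conditioning places no restriction on the forest inside $W$. Hence the restriction of $F$ to $W$ is the rooted forest of the network induced on $W$, with the same $\mu$ and $\tau$. Let $b_W$ denote the basin in that network.

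On the event $x\in W$, fact (F2) gives
$$b_W(\gamma_x)=\mathbb E[\mu(F_x)\mid W,\gamma_x]\le av+2n\Pr\big(\mu(F_x)>av\mid W,\gamma_x\big).$$
If $b_W(\gamma_x)>2av$, the last conditional probability exceeds $1/(2n)$. So (A.2) and Markov's inequality give
$$\Pr\big(x\in W,\ b_W(\gamma_x)>2av\big)\le2n\exp(-a).$$
On the other hand, Theorem 2 applied in the network on $W$ gives
$$\Pr\big(x\in W,\ |\gamma_x|>L,\ b_W(\gamma_x)\le2av\big)\le\exp\Big(-\sqrt{L^3/(4a\tau v)}\Big)=\exp(-a).$$
By (A.1), the probability in the lemma is at most $3(2n+1)\exp(-a)\le9n\exp(-a)$. ∎

Next we extend this bound from whole trees to parts of trees. A *piece* of $F$ is a component of a forest obtained by deleting at most two edges from $F$. Let $\mathcal B$ be the event that some piece has diameter at least $2L$ and mass at most $v$.

**Lemma 11.** $\Pr(\mathcal B)\le7n^6\tau^2\exp(-a)$.

*Proof.* For each $F\in\mathcal B$, fix such a piece and delete the $i\le2$ edges that define it. Give each of the $i$ rootless components a root, and call the result $F'$.

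The piece is now a tree of $F'$, and some vertex in it is at distance at least $L$ from its root. So $F'$ lies in the event of Lemma 10 for some $x$.

Every $\kappa_z$ is at least $1/\tau$, so (2.1) gives $\Pr(F)\le(n\tau/2m)^i\Pr(F')$. For given $i$, at most $(mn)^i$ forests $F$ produce the same $F'$, since $F$ is recovered by naming the deleted edges and the added roots. Therefore
$$\Pr(\mathcal B)\le\sum_{i=0}^2\Big(\frac{n^2\tau}2\Big)^i\cdot9n^2\exp(-a)\le7n^6\tau^2\exp(-a).\qquad∎$$

*Proof of Proposition 8.* If $\tau<1$, take $N=\emptyset$; at most $m$ edges are exposed. Otherwise couple $F\subseteq T$ by Lemma 1. On $\mathcal B$, take $N=V$, so that no edge is exposed.

Off $\mathcal B$, we divide each tree of $F$ as follows. Suppose some remaining vertex has depth at least $2L$. Take a deepest one, and let $z$ be its ancestor $2L$ steps closer to the root. Remove $z$ and all its remaining descendants, and call them a *cluster* with *top* $z$. Repeat for as long as possible. Every cluster has height exactly $2L$, and what remains of the tree is empty or has depth less than $2L$. Let $N$ be the set of tops.

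*The size of $N$.* Call one cluster a child of another if the parent of its top belongs to the other. A cluster with at most one child is a piece of diameter at least $2L$, so its mass exceeds $v$. There are at most $2n/v$ such clusters. In the forest of clusters, those with two or more children are no more numerous than those with none. Hence $|N|\le4n/v$ off $\mathcal B$.

By Lemma 11, and using $L\le n$, $\tau\le n^4$ and $\exp(-a)=n^{-13}$,
$$\mathbb E|N|\le\frac{16a^3\tau n}{L^3}+7n^7\tau^2\exp(-a)\le\frac{17a^3\tau n}{L^3}.$$

*Exposed edges.* If a tree of $F$ contains a cluster, each of its vertices is within distance $4L$ of a top. Indeed, a vertex in a cluster is within $2L$ of its own top. The remainder of the tree, if nonempty, has diameter at most $4L-2$ and is adjacent to a top.

Now let $xy$ be exposed, with $d_T(x,N)>4L$. Since $F\subseteq T$, the tree $F_x$ contains no cluster, so its depth is less than $2L$. Thus $|\gamma_x|\le2L$. Also $y\notin F_x$, because $d_T(x,y)>4L$. By Lemma 3 and (2.2), the expected number of such edges is at most
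$$\frac{2m}n\cdot\frac{2n}\tau\cdot2L=\frac{8mL}\tau.\qquad∎$$

## B Lower Bounds

*Proof of Proposition 9(i).* Here $1\le j\le n$ and $m-k\ge m/2$. Let $1\le s\le n/3$. By the formulas of Cayley and Stirling, the expected number of edges of $T$ that split it into parts of sizes $s$ and $n-s$ is
$$\binom ns\frac{s^{s-1}(n-s)^{n-s-1}}{n^{n-2}}=\Theta\big(n\,s^{-3/2}\big).$$
Such an edge lies on $s(n-s)-1\ge sn/2$ fundamental cycles, out of at most $n^2/2$. It therefore belongs to $U$ with probability at least $1-(1-s/n)^j$. This is at least $sj/(2n)$ when $s\le n/j$. Summing over $s\le\min\{n/3,n/j\}$ gives
$$\mathbb E|U|=\Omega\Big(j\sum_ss^{-1/2}\Big)=\Omega\big(\sqrt{nj}\big).$$
Lemma 7 completes the proof. ∎

*Proof of Proposition 9(ii).* Take $q^2$ ordinary vertices with label $1$ and two terminals with label $q$. Join any two distinct vertices by as many edges as the product of their labels. The labels sum to $\Sigma=q^2+2q$, and there are $\Theta(q^4)$ edges.

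Assign potentials $\pm1/(q\Sigma)$ to the terminals and $0$ to the other vertices. This drives a unit current between the terminals, so their effective resistance is $2/(q\Sigma)$.

Holding steps do not affect loop erasure. We may therefore let the random walk draw each new vertex independently, with probability proportional to its label. Start it at one terminal and let $1\le i\le q$. It visits $i$ distinct ordinary vertices and then the other terminal with probability
$$\frac q\Sigma\prod_{l=0}^{i-1}\frac{q^2-l}\Sigma\ge\frac1{q+2}\Big(1-\frac3{q+2}\Big)^q\ge\frac1{64(q+2)}.$$
On this event no loop is erased. By Wilson's algorithm, the expected tree distance between the terminals is $\Omega(q)$.

Now glue $r$ copies in series at their terminals, and let $x,y$ be the two ends. Edge counts, resistances and expected tree distances all add, which gives the three estimates. ∎

*Proof of Proposition 9(iii).* Take a path with $n-1$ edges of weight $1$. Join its endpoints by $m-n+1$ parallel edges, each of weight
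$$\varepsilon=\frac1{(n-1)(m-n+1)}.$$
The path itself is a spanning tree of weight $1$. There are $1/\varepsilon$ other spanning trees, each of weight $\varepsilon$. So with probability $1/2$ the sample omits an edge of the path. The tree path between the endpoints of that edge then uses an edge of resistance $1/\varepsilon$, and the omitted edge alone has stretch at least $1/\varepsilon$. ∎
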